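\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{{\intercal}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{\bf A Short Proof of the Error-Bound-Oracle Property in Privacy-Preserving Transfer Learning for Community Detection}
\author{Claude}
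\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \texttt{TransNet} method of Guo, He, Chang and Ma estimates the eigenspace of a target network from an adaptively weighted average of the eigenspaces of privatized source networks. Its main guarantee, the error-bound-oracle property, says that only informative sources enter the error bound. We give a short proof that uses no eigenvector expansion. Nodes within a community are exchangeable, so the errors of independent sources lie in almost orthogonal subspaces, and the Cauchy--Schwarz inequality then bounds all weighted averages at once.

We also show that the theorem is false in the full generality in which it is printed. It can fail when the privacy budget of the target tends to zero, and when the budgets of the informative sources tend to infinity. The original argument tacitly excludes both regimes. Outside them we prove the stated conclusion, and in the second we obtain a correction term whose order is attained. The guarantees for regularization and clustering follow in a few lines.
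\end{abstract}

\section{Introduction}

One population is often observed through several networks held by different institutions. When the \emph{target network} is noisy, the other \emph{source networks} can help to recover its communities. Two things limit this help: the sources may have different communities, and their owners may randomize the edges before releasing anything.

\citet{guo2025} proposed \texttt{TransNet} for this setting. It rotates the leading eigenvectors of each source towards those of the target, averages them with data-driven weights, combines the average with the target eigenspace, and applies $k$-means. Their main result (their Theorem~1) is the \emph{error-bound-oracle property}: the weighted average obeys the bound available to someone who knows which sources are informative.

The difficulty is to show that averaging reduces noise, although eigenvectors are nonlinear in the data and the rotations and weights depend on the same data. The original proof uses a weighted version of three perturbation lemmas of \citet{charisopoulos2021}, which linearize the eigenvectors and the rotations. It then bounds five error terms, one by the matrix Bernstein inequality, and absorbs the quadratic remainders.

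We use symmetry instead. Let $Q_l$ be the projection onto the error directions of source $l$. It has rank at most the number $K$ of communities, and its law is invariant under permutations within communities. This forces $\|\mathbb E Q_l\|\lesssim 1/n$, where $n$ is the number of nodes. Hence $\sum_lQ_l$ has small norm, and the errors add in squares however they are rotated or weighted.

The paper makes three contributions.

$\bullet$ First, we prove the aggregation bound behind the oracle property without linearization (Proposition~\ref{prop:main}). The bound holds for all weights on one event. This justifies substituting data-driven weights, which the original bound for fixed weights does not. For accurate networks and at most $n^{1-\delta}$ sources, it also improves by a factor $\sqrt{\log n}$.

$\bullet$ Second, we deduce the oracle property (Theorem~\ref{thm:oracle}). Our statement contains two conditions on the privacy levels that are absent from the printed theorem but are used in its proof. Both hold when the target and the informative sources have privacy budgets of constant order. Neither can be deleted: Theorem~\ref{thm:counter} gives a counterexample to the printed statement for each.

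$\bullet$ Third, we obtain the bounds for the regularization and clustering steps from a single nearest-point argument (Theorems~\ref{thm:reg} and~\ref{thm:cluster}).

\subsection{Related work}

Averaging of aligned eigenvectors was analyzed by \citet{garber2017} in rank one and by \citet{charisopoulos2021} in general rank. \citet{zheng2022} study distributed subspace estimation for multiple networks. These analyses rest on perturbation expansions. We know of no proof of the oracle property other than that of \citet{guo2025}.

The closest idea to ours is due to \citet[Theorem~2]{fan2019}. They show that, for data with a sign symmetry, the expected empirical projection has the same eigenvectors as the covariance matrix, which removes the bias of distributed PCA. We use permutations in place of sign changes, and apply them to the projection onto the error. The resulting almost orthogonality, unlike unbiasedness, is unaffected by data-dependent rotations and weights.

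Several other ingredients are familiar. Our Cauchy--Schwarz step is the Bessel inequality for families of subspaces \citep{casazza2004}. Comparisons between misclassification and projection distances go back at least to \citet{meila2012}, and the treatment of $k$-means follows \citet{lei2015}. The passage from general weights to adaptive weights follows the calculation of \citet{guo2025}. We prove all these steps below. Apart from textbook facts, we cite only the spectral norm bound for a single random graph \citep{lei2015}, which the original proof also uses, and the matrix Chernoff inequality \citep{tropp2012}.

\subsection{Organization}

Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:weight}, \ref{sec:reg} and~\ref{sec:cluster} state the results for the three steps of \texttt{TransNet}, and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Materials at the end of the paper.

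\section{Problem formulation}\label{sec:problem}

The model and the estimators are those of \citet{guo2025}.

\subsection{Notation}

Write $[L]=\{1,\dots,L\}$. The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_K(\cdot)$ is the $K$th largest singular value. The set of $K\times K$ orthogonal matrices is $\mathcal O_K$. For $U,V\in\mathbb R^{n\times K}$ with orthonormal columns we use the standard identities
\begin{equation}\label{eq:dist}
\dist(U,V):=\|UU^\T-VV^\T\|=\|(I-VV^\T)U\|=\sqrt{1-\sigma_K^2(V^\T U)}.
\end{equation}
We fix an arbitrary $\kappa>0$ and take $n$ large. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $K$, $\kappa$ and the constants in the hypotheses, and on nothing else.

\subsection{Data generating process and debiasing}

\noindent\textbf{Network model.} The target $A_0$ and the sources $A_1,\dots,A_L$ are independent stochastic block models on the same $n$ nodes. Each has $K$ nonempty communities, where $K$ is fixed and $L$ may grow with $n$. Network $l$ has membership matrix $\Theta_l\in\{0,1\}^{n\times K}$ and symmetric connectivity matrix $B_l$. The matrix $A_l$ is symmetric with zero diagonal, and its entries above the diagonal are independent with
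\[
A_{l,ij}\sim\mathrm{Bernoulli}(P_{l,ij}),\qquad P_l:=\Theta_lB_l\Theta_l^\T .
\]
Let $U_l$ be an orthonormal basis of the column space of $\Theta_l$, and put $\Pi_l:=U_lU_l^\T$. Thus $\Pi_l$ averages a vector over each community. The heterogeneity of source $l$ is
\[
\cE_l:=\|\Theta_l-\Theta_0\|/\sqrt n .
\]
The communities of each source are numbered so as to minimize $\cE_l$. The numbering affects neither the data nor the estimator. This convention is implicit in \citet{guo2025}, who use $\cE_l\asymp\|\Pi_l-\Pi_0\|$.

\medskip
\noindent\textbf{Perturbation.} Randomized response with budget $\epsilon_l>0$ keeps each $A_{l,ij}$, $i<j$, with probability $q_l=\mathrm e^{\epsilon_l}/(1+\mathrm e^{\epsilon_l})$ and flips it otherwise, independently over pairs and networks. Call the resulting adjacency matrix $\tilde A_l$, and put $\nu_l:=2q_l-1$.

\medskip
\noindent\textbf{Debiasing.} Let
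\[
\hat A_l:=\{\tilde A_l-(1-q_l)(\mathbf 1\mathbf 1^\T-I)\}/\nu_l,
\]
so that $\mathbb E(\hat A_l\mid A_l)=A_l$. Let $\hat U_l$ contain the $K$ leading eigenvectors of $\hat A_l$, and put $\hat\Pi_l:=\hat U_l\hat U_l^\T$. Eigenvalues are ordered by absolute value. When $P_l$ is positive semidefinite, all proofs apply equally to the algebraic order. The noise level $s_l$ of network $l$ is given by
\[
s_l^2:=\frac1{n\rho\nu_l}+\frac{1-\nu_l}{2n\rho^2\nu_l^2},
\]
where $\rho$ is the sparsity level in Assumption~\ref{as:sparse} below. The extremes $s_{\max}$ and $\nu_{\min}$ are taken over $0\le l\le L$.

\section{Adaptive weighting}\label{sec:weight}

Given weights $w_l\ge0$ with $\sum_{l=1}^Lw_l=1$, the first step of \texttt{TransNet} forms
\[
\hat U:=\sum_{l=1}^Lw_l\hat U_lZ_l,\qquad Z_l\in\argmin_{Z\in\mathcal O_K}\|\hat U_lZ-\hat U_0\|_F,
\]
and returns the factor $\bar U$ of a QR decomposition $\hat U=\bar U\bar R$.

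\begin{assumption}[Sparsity]\label{as:sparse}
The entries of $B_0,\dots,B_L$ lie in $[0,\rho]$, where $\rho=\rho_n\le1$.
\end{assumption}

\begin{assumption}[Eigen-gap]\label{as:gap}
$\sigma_K(P_l)\gtrsim n\rho$ for $0\le l\le L$.
\end{assumption}

\begin{assumption}[Order of $\rho$ and $L$]\label{as:order}
$n\rho\nu_{\min}\gtrsim\log n$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $s_{\max}^4\sum_{l=1}^Ls_l^{-2}\lesssim\log n$;
\item[(b)] $L\lesssim n\log n$, and $s_{\max}\le c_0$ for a sufficiently small constant $c_0>0$.
\end{enumerate}
\end{assumption}

Since $s_{\max}^2\ge1/n$, alternative (a) also implies $L\lesssim n\log n$.

\begin{remark}\label{rem:hyp}
Assumptions~\ref{as:sparse} and~\ref{as:gap} and the bound on $n\rho\nu_{\min}$ are among the hypotheses of Theorem~1 of \citet{guo2025}. With $\zeta_l:=(n\rho^2s_l^2)^{-1}$, they also assume $n\rho^2\nu_{\min}^2\gtrsim1-\nu_{\min}$ and use
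\begin{equation}\label{eq:their}
\sum_{l=1}^L\zeta_l\lesssim\frac{n\nu_{\min}^2}{\log n},\qquad
\sum_{l=1}^L\zeta_l\lesssim\min_{0\le l\le L}\zeta_l^2\,n\rho^2\log n .
\end{equation}
Their assumption is printed with the maximum of the two right-hand sides. Their proof invokes both inequalities, the first for the Bernstein bound and the second for the quadratic remainders, so we read the maximum as a minimum. We need less. The second inequality is exactly (a). The first implies $L\lesssim n/\log n$, and hence (b) if the constant in their lower bound on $n\rho^2\nu_{\min}^2$ is large. We do not need their condition $\|B_l-B_0\|^2\lesssim\rho^2\cE_l$.
\end{remark}

Put $t_n:=1$ if Assumption~\ref{as:order}(b) holds and $L\le n^{1-\delta}$ for a constant $\delta>0$. Otherwise put $t_n:=\log n$.

\begin{proposition}\label{prop:main}
Suppose Assumptions~\ref{as:sparse}--\ref{as:order} hold. With probability larger than $1-L/n^\kappa$, simultaneously for all weights,
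\begin{equation}\label{eq:prop}
\dist(\bar U,U_0)\lesssim\Big(t_n\sum_{l=1}^Lw_l^2s_l^2\Big)^{1/2}+\sum_{l=1}^Lw_l\cE_l .
\end{equation}
\end{proposition}

For fixed weights and with $\log n$ in place of $t_n$, this is the bound in Proposition~1 of \citet{guo2025}. That proposition uses a slightly different eigen-gap assumption, which is covered in Remark~\ref{rem:gap}.

\subsection{Adaptive weights and error-bound-oracle property}

Let $\varsigma_n:=\max\{1,(\log n)/L\}$ and
\[
\cP_l^2:=\varsigma_ns_l^2,\qquad d_l:=\cP_l^2+\cE_l^2 .
\]

\begin{definition}[Adaptive weights]
Let $\hat\rho_l:=\sum_{i,j}\hat A_{l,ij}/\{n(n-1)\}$ and $\hat\cE_l:=\|\hat\Pi_l-\hat\Pi_0\|$. Let $\hat\cP_l$ be $\cP_l$ with $\hat\rho_l$ in place of $\rho$. The adaptive weights sum to one and satisfy
\[
\hat w_l\propto1/\hat d_l,\qquad \hat d_l:=\hat\cP_l^2+\hat\cE_l^2+\frac{\varsigma_n}{n\hat\rho_l^2}.
\]
\end{definition}

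\begin{definition}[Informative networks]
For a threshold $\eta_n\asymp\varsigma_n/(n\rho^2)$, the informative set is $S:=\{l\in[L]:d_l\le\eta_n\}$. Write $m:=|S|$ and $S^c:=[L]\setminus S$.
\end{definition}

From now on $\bar U$ is computed with the adaptive weights, except in the proof of Proposition~\ref{prop:main}. The oracle bound consists of the terms
\[
\cM:=\Big(\frac1{m^2}\sum_{l\in S}\frac{\log n}{n\rho\nu_l}\Big)^{1/2},\quad
\cP:=\Big(\frac1{m^2}\sum_{l\in S}\frac{(1-\nu_l)\log n}{n\rho^2\nu_l^2}\Big)^{1/2},\quad
\cH:=\frac1m\sum_{l\in S}\cE_l .
\]
The other sources enter through
\[
\cR:=\frac{\eta_n}{m}\Big(L\sum_{l\in S^c}\frac1{d_l}\Big)^{1/2}.
\]

\begin{theorem}[Error-bound-oracle]\label{thm:oracle}
Suppose Assumptions~\ref{as:sparse}--\ref{as:order} hold, $m>0$,
\begin{equation}\label{eq:sep}
\frac{L-m}{m}\lesssim\frac{\min_{l\in S^c}d_l}{\eta_n}\cdot\min\Big\{1,\frac{\log n}{L}\Big\},
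\end{equation}
and
\begin{equation}\label{eq:T}
s_0^2\lesssim\eta_n .\tag{T}
\end{equation}
With probability larger than $1-L/n^\kappa$, we have $\hat w_l\asymp1/m$ for $l\in S$, and
\begin{equation}\label{eq:general}
\dist(\bar U,U_0)\lesssim\cM+\cP+\cH+\cR,\qquad\text{where}\quad \cR^2\lesssim\frac{\log n}{mn\rho^2}.
\end{equation}
If also
\begin{equation}\label{eq:B}
\frac1m\sum_{l\in S}(1-\nu_l)\gtrsim1,\tag{B}
\end{equation}
then $\cR\lesssim\cP$, and hence on the same event
\begin{equation}\label{eq:oracle}
\dist(\bar U,U_0)\lesssim\cM+\cP+\cH .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:T} holds if $\epsilon_0\gtrsim1$, and \eqref{eq:B} holds if $\epsilon_l\lesssim1$ for a constant fraction of $S$. Neither restricts the non-informative sources. Condition \eqref{eq:B} may be omitted whenever $\cR\lesssim\cM+\cP+\cH$. For example, this is so if $S=[L]$, or if \eqref{eq:sep} holds with its right-hand side multiplied by $\rho+m^{-1}\sum_{l\in S}(1-\nu_l)$.
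\end{remark}

\begin{remark}\label{rem:tacit}
Theorem~1 of \citet{guo2025} asserts $\hat w_l\asymp1/m$ on $S$ and \eqref{eq:oracle} under \eqref{eq:sep}, without \eqref{eq:T} or \eqref{eq:B}. Its proof needs such conditions in two places. First, its lemma on the accuracy of $\hat\cE_l$ keeps the source error $s_l$ and drops the target error $s_0$. This presumes $s_0\lesssim s_l$, which for any $l\in S$ implies \eqref{eq:T}. Second, it bounds the squared contributions of both $S$ and $S^c$ from above by $(\log n)/(mn\rho^2)$, and concludes that the former dominates. This requires the lower bound $\cM^2+\cP^2\gtrsim(\log n)/(mn\rho^2)$, which is equivalent to \eqref{eq:B} because $\rho=o(1)$ there and $\nu_l\gtrsim1$ on $S$.
\end{remark}

The next result shows that no other argument could remove these conditions.

\begin{theorem}\label{thm:counter}
There are two sequences of models with $K=L=2$ and $m=1$ that satisfy every hypothesis of Theorem~1 of \citet{guo2025}, including both inequalities in \eqref{eq:their}, and for which the following hold with probability tending to one.
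\begin{enumerate}
\item[(i)] In the first, \eqref{eq:T} holds and $\cM+\cP+\cH\asymp n^{-3/8}\sqrt{\log n}$, but
\[
\dist(\bar U,U_0)\asymp\cR\asymp n^{-1/4}\sqrt{\log n}.
\]
\item[(ii)] In the second, \eqref{eq:B} holds and $\cM+\cP+\cH+\cR\asymp n^{-1/4}\sqrt{\log n}$, but
\[
\dist(\bar U,U_0)\gtrsim n^{-3/16}.
\]
\end{enumerate}
\end{theorem}

\section{Regularization}\label{sec:reg}

The second step of \texttt{TransNet} computes
\[
\hat U_0^{RE}(\lambda)\in\argmax_{V^\T V=I_K}\Big\{\tr(V^\T\hat\Pi_0V)-\frac\lambda2\|VV^\T-\bar U\bar U^\T\|_F^2\Big\}.
\]
The error bound for the target network alone is
\[
\cT:=\frac1{\sqrt{n\rho\nu_0}}\max\Big\{1,\sqrt{\frac{1-q_0}{\rho\nu_0}}\Big\}\asymp s_0 .
\]

\begin{theorem}\label{thm:reg}
Suppose the conditions of Theorem~\ref{thm:oracle} hold, including \eqref{eq:B}, and let $\lambda^*\asymp\cT/(\cP\vee\cH)$. With probability larger than $1-L/n^\kappa$,
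\begin{equation}\label{eq:reg}
\dist(\hat U_0^{RE}(\lambda^*),U_0)\lesssim\cM+\cT\wedge(\cP\vee\cH).
\end{equation}
\end{theorem}

\section{Clustering}\label{sec:cluster}

The last step partitions the rows of $\hat U_0^{RE}(\lambda^*)$ into $K$ nonempty clusters by minimizing the $k$-means objective. Let $\mathbb M$ be the set of misclassified nodes under the best matching of labels.

\begin{theorem}\label{thm:cluster}
Under the conditions of Theorem~\ref{thm:reg}, with probability larger than $1-L/n^\kappa$,
\[
|\mathbb M|/n\lesssim\{\cM+\cT\wedge(\cP\vee\cH)\}^2 .
\]
\end{theorem}

The last two bounds are those of Theorems~3 and~4 of \citet{guo2025}.

\section{Conclusion}\label{sec:concl}

Averaging eigenspaces of block models reduces noise because independent error subspaces are almost orthogonal, and exchangeability is enough to show this. The argument gives the oracle property of \texttt{TransNet} under the conditions that its original proof uses, and two examples show that the unstated ones cannot be dropped. It does not directly extend to degree-corrected or mixed-membership models, in which nodes with fixed parameters are not exchangeable.

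\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIALS}
\end{center}

\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand*{\thesubsection}{\Alph{subsection}}
\renewcommand*{\thelemma}{S\arabic{lemma}}
\renewcommand*{\theequation}{S\arabic{equation}}

Section~\ref{app:tech} proves Proposition~\ref{prop:main} and three lemmas. Section~\ref{app:main} proves the theorems. Section~\ref{app:aux} states the two cited results.

\subsection{Proofs of the proposition and technical lemmas}\label{app:tech}

Assumptions~\ref{as:sparse}--\ref{as:order} are in force. They imply that every community of every network has size $\gtrsim n$. Indeed, the normalized indicator $u$ of a community of size $n_k$ lies in the range of $P_l$, so $n\rho\lesssim\|P_lu\|\le\rho\sqrt{nn_k}$.

The first lemma is the key step. Let
\[
N_l:=(I-\Pi_l)\hat U_l,\qquad \mathcal G_l:=\{\|\hat A_l-P_l\|<\sigma_K(P_l)/2\}.
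\]
On $\mathcal G_l$ the leading eigenspace of $\hat A_l$ is unique, by Weyl's inequality. On this event let $Q_l$ be the orthogonal projection onto the column space of $N_l$, and off it let $Q_l:=0$.

\begin{lemma}[Almost orthogonality]\label{lem:orth}
With probability at least $1-n^{-\kappa-1}$, $\|\sum_{l=1}^LQ_l\|\lesssim t_n$.
\end{lemma}

\noindent\emph{Proof.} Permuting nodes within the communities of network $l$ preserves $P_l$, $\Pi_l$ and the law of $\hat A_l$. Hence $M:=\mathbb EQ_l$ commutes with all such permutations.

Let $i\ne j$ lie in one community, of size $n_k$. The difference $\mathbf e_i-\mathbf e_j$ of coordinate vectors spans the $(-1)$-eigenspace of the transposition $(i\,j)$, so it is an eigenvector of $M$. By symmetry its eigenvalue $\mu_k$ is the same for all pairs in that community, and so has multiplicity at least $n_k-1$. Since $M\succeq0$ and $\tr M\le K$, we get $\mu_k\le K/(n_k-1)$. These differences span the kernel of $\Pi_l$, and $M\Pi_l=0$. Therefore $\|M\|\le C_1/n$.

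The $Q_l$ are independent, so Lemma~\ref{lem:chernoff} gives
\[
\mathbb P\Big(\Big\|\sum_lQ_l\Big\|\ge t\Big)\le n\Big(\frac{\mathrm eC_1L}{nt}\Big)^t .
\]
As $L\lesssim n\log n$, this is at most $n^{1-C}$ for $t=C\log n$ with $C$ large. If $L\le n^{1-\delta}$, it is at most $n^{1-\delta t}$ for $t\ge\mathrm eC_1$, so a large constant $t$ suffices. \QEDA

\medskip
The other two lemmas collect standard facts about one network and about two partitions.

\begin{lemma}\label{lem:single}
With probability at least $1-2(L+1)n^{-\kappa-1}$, for all $0\le l\le L$,
\[
\|\hat A_l-P_l\|\lesssim n\rho s_l,\qquad\|\hat\Pi_l-\Pi_l\|\lesssim s_l,\qquad\hat\rho_l\asymp\rho .
\]
\end{lemma}

\noindent\emph{Proof.} We have $\hat A_l-P_l=(\tilde A_l-\mathbb E\tilde A_l)/\nu_l-\mathrm{diag}(P_l)$. The first bound follows from Lemma~\ref{lem:LR} with $r=\kappa+1$ and
\[
d=n\{\nu_l\rho+(1-\nu_l)/2\}=(n\rho\nu_ls_l)^2\gtrsim\log n .
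\]
By Weyl's inequality, the non-leading eigenvalues of $\hat A_l$ are at most $\|\hat A_l-P_l\|$ in absolute value. The second bound now follows from
\[
\sigma_K(P_l)\|(I-\hat\Pi_l)U_l\|\le\|(I-\hat\Pi_l)P_l\|\le2\|\hat A_l-P_l\| .
\]
Finally, $\rho\sum_{i,j}P_{l,ij}\ge\|P_l\|_F^2\gtrsim n^2\rho^2$, so $\mathbb E\hat\rho_l\asymp\rho$. The variable $\hat\rho_l$ is an average of $\binom n2$ independent terms, each in an interval of length $1/\nu_l$. By Hoeffding's inequality, it deviates from its mean by half the mean with probability at most $2\exp\{-c(n\rho\nu_l)^2\}\le n^{-\kappa-1}$. \QEDA

\begin{lemma}\label{lem:part}
Let $\Theta$ be a membership matrix with $K$ nonempty classes, let $\Pi$ be the projection onto its column space, and put $h:=\|\Pi-\Pi_0\|$. With $J$ ranging over permutation matrices,
\[
h\lesssim\|\Theta-\Theta_0\|/\sqrt n,\qquad\min_J\|\Theta J-\Theta_0\|_F^2\le8nh^2 .
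\]
In particular, $\|\Pi_l-\Pi_0\|\asymp\cE_l$.
\end{lemma}

\noindent\emph{Proof.} Since $(I-\Pi)\Theta=0$,
\[
h=\|(I-\Pi)(\Theta_0-\Theta)(\Theta_0^\T\Theta_0)^{-1/2}\|\lesssim\|\Theta-\Theta_0\|/\sqrt n .
\]
The second bound is trivial if $h\ge1/2$, so let $h<1/2$. For each column $\theta_k$ of $\Theta$, let $b_k$ be the indicator of the coordinates where $\Pi_0\theta_k>1/2$. Wherever $b_k$ and $\theta_k$ differ, $\Pi_0\theta_k$ and $\theta_k$ differ by at least $1/2$. Hence
\begin{equation}\label{eq:round}
\|b_k-\theta_k\|\le2\|(I-\Pi_0)\theta_k\|\le2h\|\theta_k\|,
\end{equation}
and in particular $b_k\ne0$. The vectors $\Pi_0\theta_k$ are nonnegative, are constant on target communities, and sum to $\mathbf 1$. So the $b_k$ indicate $K$ disjoint nonempty unions of target communities, and must be the columns of $\Theta_0$ in some order. Square \eqref{eq:round} and sum over $k$. \QEDA

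\medskip
From now on we work on the intersection of the events in Lemmas~\ref{lem:orth} and~\ref{lem:single}. It does not depend on the weights, and it fails with probability at most $(2L+3)n^{-\kappa-1}<L/n^\kappa$.

\subsubsection*{Proof of Proposition~\ref{prop:main}}

If $s_{\max}>c_0$, then Assumption~\ref{as:order}(a) holds and $t_n=\log n$. In this case
\[
1\le\Big(\sum_lw_l^2s_l^2\Big)\Big(\sum_ls_l^{-2}\Big)\lesssim t_n\sum_lw_l^2s_l^2,
\]
and \eqref{eq:prop} is trivial because $\dist\le1$. It is also trivial if $\sum_lw_l\cE_l>c_0$. So assume $s_{\max}\le c_0$ and $\sum_lw_l\cE_l\le c_0$. Then every $\mathcal G_l$ occurs, and $N_l=Q_lN_l$. Since $\hat U_l-N_l=\Pi_l\hat U_l$, Lemmas~\ref{lem:single} and~\ref{lem:part} give
\begin{equation}\label{eq:three}
\|N_l\|\lesssim s_l,\qquad\|(I-\Pi_0)(\hat U_l-N_l)\|\lesssim\cE_l,\qquad\hat\cE_l\lesssim\cE_l+s_{\max}.
\end{equation}

For a unit vector $x\in\mathbb R^n$, the Cauchy--Schwarz inequality yields
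\[
\Big\|x^\T\sum_lw_lN_lZ_l\Big\|\le\sum_l\|Q_lx\|\,w_l\|N_l\|
\le\Big(x^\T\sum_lQ_lx\Big)^{1/2}\Big(\sum_lw_l^2\|N_l\|^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:orth} and \eqref{eq:three}, it follows that
\begin{equation}\label{eq:num}
\|(I-\Pi_0)\hat U\|\lesssim\Big(t_n\sum_lw_l^2s_l^2\Big)^{1/2}+\sum_lw_l\cE_l .
\end{equation}

The choice of $Z_l$ is needed only to keep $\hat U$ well conditioned. Because $Z_l$ maximizes $\tr(\hat U_0^\T\hat U_lZ)$ over $\mathcal O_K$, the matrix $\hat U_0^\T\hat U_lZ_l$ is symmetric positive semidefinite. By \eqref{eq:dist}, its smallest eigenvalue is $(1-\hat\cE_l^2)^{1/2}\ge1-\hat\cE_l$. Thus, for $c_0$ small,
\[
\sigma_K(\bar R)=\sigma_K(\hat U)\ge\sigma_K(\hat U_0^\T\hat U)\ge1-\sum_lw_l\hat\cE_l\ge\frac12 .
\]
Therefore $\dist(\bar U,U_0)=\|(I-\Pi_0)\hat U\bar R^{-1}\|\le2\|(I-\Pi_0)\hat U\|$, and \eqref{eq:num} completes the proof. \QEDA

\begin{remark}\label{rem:gap}
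For the sources, Proposition~1 of \citet{guo2025} assumes $\sigma_K(\Theta_0B\Theta_0^\T)\gtrsim n\rho$ for all convex combinations $B$ of $B_1,\dots,B_L$, in place of Assumption~\ref{as:gap}. The same proof applies. Since $\|P_l-\Theta_0B_l\Theta_0^\T\|\le2Kn\rho\,\cE_l$, Assumption~\ref{as:gap} holds for every source with $\cE_l$ below a small constant. For the other sources set $N_l=0$ and $Q_l=0$, so that \eqref{eq:three} holds trivially. The numbering convention for communities is not used here.
\end{remark}

\subsection{Main proofs}\label{app:main}

\subsubsection*{Proof of Theorem~\ref{thm:oracle}}

Lemma~\ref{lem:single} gives $\hat\cP_l\asymp\cP_l$ and $\varsigma_n/(n\hat\rho_l^2)\asymp\eta_n$. Together with \eqref{eq:T}, it also gives
\[
\big(\hat\cE_l-\|\Pi_l-\Pi_0\|\big)^2\lesssim s_l^2+s_0^2\lesssim\cP_l^2+\eta_n .
\]
Hence, by Lemma~\ref{lem:part},
\begin{equation}\label{eq:dhat}
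\hat d_l\asymp d_l+\eta_n .
\end{equation}
Condition \eqref{eq:sep} implies
\begin{equation}\label{eq:sum}
\sum_{l\in S^c}\frac1{d_l}\lesssim\frac m{\eta_n}\min\Big\{1,\frac{\log n}L\Big\}.
\end{equation}
So $\sum_{l=1}^L1/\hat d_l\asymp m/\eta_n$, and therefore $\hat w_l\asymp1/m$ on $S$ and $\hat w_l\asymp\eta_n/(md_l)$ on $S^c$.

Since \eqref{eq:prop} holds for all weights, it holds for $\hat w$. The indices in $S$ contribute $\lesssim\cM+\cP+\cH$. By $s_l^2\log n\le L\cP_l^2$ and the Cauchy--Schwarz inequality, those in $S^c$ contribute
\[
\Big(t_n\sum_{l\in S^c}\hat w_l^2s_l^2\Big)^{1/2}+\sum_{l\in S^c}\hat w_l\cE_l\le2\Big(L\sum_{l\in S^c}\hat w_l^2d_l\Big)^{1/2}\asymp\cR .
\]
By \eqref{eq:sum} and $\varsigma_n\min\{L,\log n\}=\log n$,
\[
\cR^2\lesssim\frac{\eta_n}m\min\{L,\log n\}\asymp\frac{\log n}{mn\rho^2}.
\]
This proves \eqref{eq:general}. Under \eqref{eq:B} the last expression is $\lesssim\cP^2$, which proves \eqref{eq:oracle}. \QEDA

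\subsubsection*{Proof of Theorem~\ref{thm:counter}}

Let $n$ be even, $\rho=n^{-1/4}$, $B_0=B_1=B_2=\rho I_2$ and $\eta_n=\varsigma_n/(n\rho^2)=n^{-1/2}(\log n)/2$. The target has two communities of size $n/2$, and $\Theta_1=\Theta_0$. Obtain $\Theta_2$ by moving $k=o(n)$ nodes from the first community to the second. Then $\cE_1=0$ and $\cE_2^2=2k/n$. The two sequences are as follows, where the last three columns give orders of magnitude.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|ccc}
&\nu_0&\nu_1=\nu_2&k&s_0&s_1=s_2&\cE_2\\\hline
\text{(i)}&1-\rho&1-\rho&\lceil n\eta_n\rceil&n^{-3/8}&n^{-3/8}&n^{-1/4}\sqrt{\log n}\\
\text{(ii)}&n^{-1/16}&3/4&\lceil n^{5/8}\rceil&n^{-3/16}&n^{-1/4}&n^{-3/16}
\end{array}
\]

We first check the hypotheses. The $B_l$ are equal and positive definite, and all communities have size $\asymp n$. So the conditions on connectivity and eigen-gaps hold. Also $n\rho\nu_{\min}\gg\log n$ and $n\rho^2\nu_{\min}^2\gg1$. In (i), all $\zeta_l\asymp n^{1/4}$. In (ii), $\zeta_0\asymp n^{-1/8}$ and $\zeta_1=\zeta_2\to9/2$. Both inequalities in \eqref{eq:their} follow. In both cases $d_1=\eta_n/\zeta_1<\eta_n<d_2$, so $S=\{1\}$ and \eqref{eq:sep} holds. Moreover $\cM+\cP+\cH\asymp s_1\sqrt{\log n}$ and $\cR\asymp\eta_n/\cE_2$. Condition \eqref{eq:T} holds in (i), and \eqref{eq:B} holds in (ii).

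Since $\|\bar R\|=\|\hat U\|\le1$, Lemmas~\ref{lem:single} and~\ref{lem:part} give
\[
\dist(\bar U,U_0)\ge\|(I-\Pi_0)\hat U\|\ge\hat w_2\dist(\hat U_2,U_0)-\dist(\hat U_1,U_0)\ge c\,\hat w_2\cE_2-Cs_1 .
\]
In both cases $s_1=o(\cE_2)$. As $\hat w_2=\hat d_1/(\hat d_1+\hat d_2)$, the lower bounds follow once we show $\hat d_1\gtrsim\hat d_2$. In (i) this is immediate from \eqref{eq:dhat}, and the matching upper bound is \eqref{eq:general}.

In (ii), Lemmas~\ref{lem:single} and~\ref{lem:part} give $\hat d_2\lesssim s_0^2$ and $\hat\cE_1\ge\|\hat\Pi_0-\Pi_0\|-Cs_1$. It thus suffices to show $\|\hat\Pi_0-\Pi_0\|\gtrsim s_0$. Let $u$ be the normalized indicator of the first target community. For $i$ in the second community, the variables $X_i:=(\hat A_0u)_i$ are independent and identically distributed. They have mean zero, variance $q_0(1-q_0)/\nu_0^2\asymp\nu_0^{-2}$ and fourth moment $\lesssim\nu_0^{-4}$. Write $\bar X$ for their average. By Chebyshev's inequality, with probability tending to one,
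\[
\|(I-\Pi_0)\hat A_0\Pi_0\|^2\ge\sum_i(X_i-\bar X)^2\gtrsim n/\nu_0^2\asymp(n\rho s_0)^2 .
\]
On the other hand, $(I-\hat\Pi_0)\hat A_0\hat\Pi_0=0$, so
\[
\|(I-\Pi_0)\hat A_0\Pi_0\|\le2\|\hat A_0\|\,\|\hat\Pi_0-\Pi_0\|\lesssim n\rho\,\|\hat\Pi_0-\Pi_0\| .
\]
The last two displays give the claim. \QEDA

\subsubsection*{Proof of Theorem~\ref{thm:reg}}

Let $V=\hat U_0^{RE}(\lambda)$ and $G=(\hat\Pi_0+\lambda\bar U\bar U^\T)/(1+\lambda)$. The objective equals $(1+\lambda)\tr(V^\T GV)-\lambda K$. So $VV^\T$ is a rank-$K$ orthogonal projection nearest to $G$ in Frobenius norm. Comparing it with $\Pi_0$, and using Lemma~\ref{lem:single} and \eqref{eq:oracle}, we get
\[
\|VV^\T-\Pi_0\|_F\le2\|G-\Pi_0\|_F\lesssim\frac{\cT+\lambda(\cM+\cP+\cH)}{1+\lambda}.
\]
Here we used that a difference of two rank-$K$ projections has rank at most $2K$. With $b=\cP\vee\cH$ and $\lambda\asymp\cT/b$, the right-hand side is $\lesssim\cM+\cT b/(\cT+b)\le\cM+\cT\wedge b$. \QEDA

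\subsubsection*{Proof of Theorem~\ref{thm:cluster}}

Let $V=\hat U_0^{RE}(\lambda^*)$. A partition with membership matrix $\Theta$ and projection $\Pi$ has $k$-means cost
\[
\|(I-\Pi)V\|_F^2=\tfrac12\|\Pi-VV^\T\|_F^2 .
\]
Comparing the optimal partition with the true one gives $\|\Pi-\Pi_0\|_F\le2\|VV^\T-\Pi_0\|_F$. By Lemma~\ref{lem:part},
\[
2|\mathbb M|=\min_J\|\Theta J-\Theta_0\|_F^2\le8n\|\Pi-\Pi_0\|^2\lesssim n\dist^2(V,U_0).
\]
Now apply \eqref{eq:reg}. \QEDA

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[{\citealp[Theorem~5.2]{lei2015}}]\label{lem:LR}
Let $A$ be the adjacency matrix of a random graph on $n$ nodes with independent edges. Suppose $n\max_{i,j}\mathbb EA_{ij}\le d$ and $d\ge c\log n$ for some $c>0$. For each $r>0$ there is $C=C(r,c)$ such that $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-r}$.
\end{lemma}

\begin{lemma}[{Matrix Chernoff; \citealp[Theorem~1.1]{tropp2012}}]\label{lem:chernoff}
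Let $X_1,\dots,X_L$ be independent symmetric $n\times n$ random matrices with $0\preceq X_l\preceq I$ and $\|\sum_l\mathbb EX_l\|\le\mu$. For every $t>0$,
\[
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le n(\mathrm e\mu/t)^t .
\]
\end{lemma}

For $\mu=\|\sum_l\mathbb EX_l\|\le t$, the cited theorem gives the stronger bound $n\mathrm e^{-\mu}(\mathrm e\mu/t)^t$. The form above follows because it increases with $\mu$ and is trivial for $t<\mu$.

\end{document}
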